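\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,microtype,xspace,hyperref}
\usepackage{enumitem}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cT}{\mathcal{T}}

\title{Limits of Min-Plus Approximate Shortest Paths\\ in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on distance computation by \emph{min-plus algorithms} in the \clique model. Such an algorithm receives the graph and a constant-factor approximation of its weights for free, and plans its communication from them. It handles the true weights only through $\min$ and $+$, and its program never underestimates a distance, whatever the weights are. We consider weighted undirected graphs, stretch $1+\epsilon$ and additive error $\beta W$, where $W$ is the heaviest weight on the shortest path. For this class of algorithms we show:
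\begin{itemize}
\item All-pairs shortest paths needs $n^{2^{-O(\beta)}}$ rounds whenever $1\le\beta\le c\min\{1/\epsilon,\log\log n\}$, for a constant $c>0$, while $\tO(n^{2^{-\beta/5}}/\epsilon)$ rounds suffice. Thus, at $\epsilon=1/\log n$, the least additive error attainable in polylogarithmic time is $\Theta(\log\log n)\cdot W$.
\item A single distance needs $\Omega\bigl(\min\{1/\epsilon,\,(n/(\beta+1)^4)^{1/7}\}\bigr)$ rounds. For $\beta=0$ this is tight up to logarithmic factors. In particular, the min-plus complexity of exact single-source shortest paths is $\widetilde\Theta(n^{1/7})$.
\end{itemize}
These results show how far the sparse distance-product approach of Censor-Hillel, Dory, Korhonen and Leitersdorf can be taken when it is steered by approximate weights. The main construction is a chain of expanders whose degrees are repeatedly squared.
\end{abstract}

\section{Introduction}

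An algorithm for shortest paths can often save a great deal of communication by accepting a few short detours. This paper asks how much communication each detour can save, for all-pairs shortest paths (APSP) and for single-source shortest paths (SSSP).

We work in the \clique model. Each of the $n$ vertices of the input graph is a computing node that initially knows its incident edges. In a round, every pair of nodes may exchange one word of $O(\log n)$ bits. We call $\delta$ a \emph{$(1+\epsilon,\beta W)$-approximation} if
\[ d(u,v)\le\delta(u,v)\le(1+\epsilon)\,d(u,v)+\beta W ,\]
where $W$ is the largest edge weight on a shortest $u$--$v$ path.

\subsection{Approximating distances in the congested clique}

Exact APSP takes $\tO(n^{1/3})$ rounds by repeated min-plus squaring~\cite{CKK}. Censor-Hillel, Dory, Korhonen and Leitersdorf~\cite{CDKL} showed that approximation is far cheaper. Their tool multiplies matrices over a semiring in constant time whenever the densities of the two factors and of the result have product $O(n^2)$. With it they obtain, in $O(\log^2n/\epsilon)$ rounds, stretch $1+\epsilon$ from $O(\sqrt n)$ sources, and stretch $2+\epsilon$ with additive error $(1+\epsilon)W$ for all pairs. They also solve exact SSSP in $\tO(n^{1/6})$ rounds. They ask whether additive approximations are possible in sub-polynomial time, and whether exact SSSP is possible in polylogarithmic time.

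For unweighted graphs, Dory and Parter~\cite{DP} later obtained stretch $1+\epsilon$ with additive error $O(\log\log n/\epsilon)^{\log\log n}$, in $\mathrm{poly}(\log\log n)$ rounds for constant $\epsilon$. For weighted graphs, Bui et al.~\cite{BCC} obtained constant stretch in $O(\log\log\log n)$ rounds. Both works build on sparse distance products.

Much less is known in the other direction. Unrestricted lower bounds would imply new circuit lower bounds~\cite{DKO}, so one must use a reduction or restrict the algorithm. The known reduction from Boolean matrix multiplication~\cite{DHZ,KS} separates distance $2$ from distance $4$, and gives nothing once additive error $2$ is allowed. Censor-Hillel and Paz~\cite{CP} give an $\Omega(n^{1/3})$ bound for algorithms that only add weights along paths and take minima, but it concerns exact distances between all pairs.

\begin{question}
How small an error can algorithms built from $\min$ and $+$ achieve in sub-polynomial time?
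\end{question}

\subsection{Our contributions}

\paragraph{Min-plus algorithms.}
Fix any constant $\gamma\in(0,1]$. A min-plus algorithm is told the whole graph, and all weights up to a factor $1+\gamma$. From this \emph{advice} it may compute anything at no cost, such as clusters, hitting sets and routing plans. It then runs a fixed program of additions, minima and messages on the true weights. The program must never underestimate a distance, which is automatic when estimates are lengths of walks. Section~\ref{sec:prelim} has the definition. Our constants may depend on $\gamma$. Our lower bounds allow randomization and use only the weights $1$ and $1+\gamma$.

\paragraph{All-pairs shortest paths.}
Our main result says that each additional detour reduces the exponent of the running time by at most a constant factor.

\begin{theorem}\label{thm:apsp}
There are constants $c,C>0$ such that, for all large $n$ and all $1\le\beta\le c\min\{1/\epsilon,\log\log n\}$, every min-plus algorithm for $(1+\epsilon,\beta W)$-approximate APSP needs at least $n^{2^{-C\beta}}$ rounds.
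\end{theorem}

So for every small constant $\epsilon$, additive error $cW/\epsilon$ still costs a min-plus algorithm polynomially many rounds. For $\epsilon\le c$, polylogarithmic time forces $\beta=\Omega(\min\{1/\epsilon,\log\log n\})$. The hard shortest paths have only $O(\beta^2)$ edges, so the obstacle is congestion rather than the number of hops.

\paragraph{A single distance.}
Paths with many hops give a second obstacle, which is present even for one pair of vertices. We read $1/\epsilon$ as $\infty$ when $\epsilon=0$.

\begin{theorem}\label{thm:pair}
For $\epsilon,\beta\ge0$, every min-plus algorithm that computes a $(1+\epsilon,\beta W)$-approximation of the distance between two given vertices needs
\[ \Omega\Bigl(\min\Bigl\{\frac1\epsilon,\ \Bigl(\frac{n}{(\beta+1)^4}\Bigr)^{1/7}\Bigr\}\Bigr) \]
rounds. For $\epsilon=\beta=0$, the bound $\Omega(n^{1/7})$ holds for arbitrarily small $\gamma=\gamma(n)>0$.
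\end{theorem}

For min-plus algorithms on weighted graphs, this answers both questions of~\cite{CDKL} quoted above. A purely additive approximation in $n^{o(1)}$ rounds has error at least $n^{1/4-o(1)}W$. Exact SSSP takes polynomial time, even if only the last bit of each weight is missing from the advice. The theorem also shows that such algorithms cannot avoid the factor $1/\epsilon$ in the multi-source bound of~\cite{CDKL}.

\paragraph{Matching algorithms.}
To show that the bounds are of the right order, we adapt known techniques to the model.

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le1$ and $\beta\ge0$ there are deterministic min-plus algorithms that, given their advice, compute
\begin{enumerate}
\item $(1+\epsilon)$-approximate distances from $\tO(\sqrt n)$ sources in $\tO(1/\epsilon)$ rounds;
\item $(1+\epsilon,\beta W)$-approximate APSP in $\tO(n^{2^{-\beta/5}}/\epsilon)$ rounds;
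\item exact SSSP in $\tO(n^{1/7})$ rounds.
\end{enumerate}
\end{theorem}

Hence, for $\epsilon=1/\log n$ and $1\le\beta\le c\log\log n$, the min-plus complexity of APSP is $n^{2^{-\Theta(\beta)}}$, and it becomes polylogarithmic at $\beta=\Theta(\log\log n)$. The min-plus complexity of $(1+\epsilon)$-approximate SSSP is $\widetilde\Theta(\min\{1/\epsilon,n^{1/7}\})$.

\paragraph{Scope.}
These are not lower bounds for arbitrary \clique algorithms. They do not cover subtraction, as in fast matrix multiplication or reweighting. They do not cover coded messages, or routing that depends on the true weights. They also say nothing about unweighted graphs, where the advice is the whole input. The output-sensitive product of~\cite{CDKL} is a min-plus algorithm as it stands. Their distance algorithms select nearest neighbours by the true weights, so they are not literally in the class. Theorem~\ref{thm:upper} shows that selecting by the advice is enough to recover their multi-source bound up to logarithmic factors, and to go below their exact SSSP bound.

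\subsection{Our techniques}

\paragraph{Why degrees are squared.}
Suppose we know the distances from $n/k$ sources and want to extend them across edges of degree $K$. This is a product with densities $n/k$, $K$ and $n/k$, so it takes constant time up to $K=k^2$. A path that meets a larger degree passes next to one of $\tO(n/k^2)$ landmarks. One detour therefore squares the degree that can be handled. Our graph makes an algorithm pay for each squaring. It is a chain of expanders grouped into levels, and the degree is roughly squared from each level to the next. Degrees grow from both ends towards the middle, since otherwise one detour at the dense end would help at all levels.

\paragraph{What a message can stand for.}
We plant a random light path and examine the sum of weights that the algorithm returns for its endpoints. A message need not be an entry of any matrix. Still, exchanging sub-sums between two executions shows that a message nearly determines the endpoints of every piece of the path that it carries. The remaining ambiguity is governed by the detours made near those endpoints.

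\paragraph{One overloaded node.}
If there are many more levels than detours, some level is free of detours and gains little from those at lower levels. We look at the node that first assembles everything from this level inwards. A spectral argument shows that any one node can do this for much less than a $1/n$ fraction of the paths.

\paragraph{Long paths.}
For Theorem~\ref{thm:pair}, we show that only $O(1)$ pieces per round can be attached at each endpoint or detour. All other pieces are joined along short cycles of messages held by one node, and a node holds few such cycles.

\subsection{Additional related work}

\paragraph{Semiring communication bounds.}
Lower bounds for one exact product are known for dense matrices~\cite{ITT,CKK} and in output-sensitive form~\cite{PS,HY}. Our cycle count in Section~\ref{sec:pair} extends their use of the fact that $m$ edges span $O(m^{3/2})$ triangles. Solomonik et al.~\cite{SCKD} trade synchronization against communication for prescribed dependency graphs. In our setting the algorithm chooses its own dependency graph and may err. We know of no earlier polynomial lower bound for min-plus algorithms in the unicast \clique that tolerates additive error $2W$ or applies to a single pair.

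\paragraph{Tropical circuits.}
Exchanging subtrees of a derivation goes back to Jerrum and Snir~\cite{JSn}. Jukna and Seiwert~\cite{JSe} prove size bounds for approximating $(\min,+)$ circuits. Our local computation is free, so size bounds do not apply.

\paragraph{Additive approximation.}
Hierarchies of degree thresholds underlie the sequential algorithms of Dor, Halperin and Zwick~\cite{DHZ} and Cohen and Zwick~\cite{CZ}. Near-additive error in weighted graphs is studied in~\cite{EGN}. Layered graphs in which errors accumulate appear in the lower bounds of Woodruff~\cite{Woo} and of Abboud, Bodwin and Pettie~\cite{ABP}. Those results limit sparse spanners, emulators and hopsets, whereas a \clique algorithm may keep $n^2$ words.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Graphs are connected and undirected, with weights in $[1,n^{O(1)}]$. Logarithms are binary, and $x^{+}$ is used only for the successor defined in Section~\ref{sec:boundaries}. We say \emph{node} for a processor and \emph{vertex} for an element of the graph.

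\paragraph{The model.}
The advice consists of $G$ and weights $\hat w$ with $\hat w\le w\le(1+\gamma)\hat w$, where $w$ are the true weights. A \emph{min-plus algorithm} maps the advice to a \emph{schedule}, which is a straight-line program. Every value in it belongs to a node and is one of the following:
\begin{itemize}
\item the true weight of an incident edge, or a non-negative constant;
\item the minimum or the sum of two earlier values of the same node;
\item a \emph{message}, that is, a copy of a value that another node held before the current round.
\end{itemize}
In each of $T$ rounds, a node sends at most $n$ messages and receives at most $n$ messages. Up to a constant factor, this is the usual bandwidth~\cite{Len}. Local computation is unlimited. Each required estimate $\delta(u,v)$ is a designated value of node $u$.

The schedule must be \emph{sound}: $\delta(u,v)\ge d(u,v)$ for all non-negative weights, including those that contradict the advice. The upper bound on $\delta(u,v)$ is required only for weights that agree with the advice. A randomized algorithm draws a sound schedule at random, and must meet the upper bound with probability at least $2/3$ for each fixed pair and weight function.

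The \emph{ports} of a node are its edge weights, its outputs, and the messages it sends or receives. A node has at most $M=2n(T+1)$ ports.

\section{Derivation tools}\label{sec:tools}

Throughout this section we fix a sound schedule.

\subsection{Derivations}

A \emph{derivation} of a value is a tree obtained by expanding it recursively. A sum is expanded into both arguments, a minimum into either one of its arguments, and a message into the value it copies. Every value equals the minimum, over its derivations, of the sum of the leaves. If the same value occurs in two derivations, we may \emph{graft} the subtree of one occurrence in place of the other, and the result is again a derivation.

\begin{claim}\label{cl:sound}
The edges at the leaves of any derivation of $\delta(u,v)$ contain a $u$--$v$ path.
\end{claim}

\begin{proof}
Give these edges weight $0$. Give all other edges a weight larger than the sum of the constants in the derivation. Then $\delta(u,v)$ is smaller than the weight of any other edge, and by soundness so is $d(u,v)$.
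\end{proof}

In a derivation of an output, the \emph{port occurrences} are the root, the messages and the edge leaves. The \emph{children} of a port occurrence $o$ are the nearest port occurrences strictly below it. Unless $o$ is a leaf, one node computes it from its children; for a message this is the sender. We call this node the \emph{owner} of $o$. Both $o$ and its children are occurrences of ports of the owner. A root-to-leaf path contains at most $T$ messages. A leaf counts as lying below itself.

\subsection{Planted paths}

Our graphs have layers $V_0,\dots,V_D$. The edges between $V_{t-1}$ and $V_t$ form \emph{position} $t$, and $k_t$ bounds the degrees within this position. Spare vertices are attached as pendant vertices. Their edges lie on no path between layer vertices, so we ignore leaves that are pendant edges or constants.

The advice is $\hat w\equiv1$. For a path $P=(x_0,\dots,x_D)$ with $x_t\in V_t$, let $w_P$ be $1$ on $P$ and $1+\gamma$ elsewhere. Fix a derivation $\cT_P$ that attains $\delta(x_0,x_D)$ under $w_P$. The schedule \emph{succeeds} on $P$ if this value is at most $(1+\epsilon)D+2\beta$. For any distribution of $P$, averaging shows that a $(1+\epsilon,\beta W)$-approximation algorithm has a schedule that succeeds with probability at least $2/3$. This remains true if $W$ is taken to be the largest weight in the graph.

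Let $\mu_t$ be the number of leaves of $\cT_P$ in position $t$, counted with multiplicity. By Claim~\ref{cl:sound}, $\mu_t\ge1$. Position $t$ is \emph{clean} if $\mu_t=1$ and its leaf is an edge of $P$. Otherwise the position and all its leaves are \emph{dirty}.

\begin{claim}\label{cl:dirty}
If the schedule succeeds on $P$, then $\cT_P$ has at most $\frac2\gamma(\epsilon D+2\beta)$ dirty leaves.
\end{claim}

\begin{proof}
A clean position contributes $1$ to the sum. A dirty position contributes $1+\gamma$ if $\mu_t=1$, and at least $\mu_t$ otherwise. In both cases this is at least $1+\gamma\mu_t/2$.
\end{proof}

\subsection{Boundaries}\label{sec:boundaries}

A \emph{junction} of $\cT_P$ is an index $t$ that is $0$ or a clean position. Let $t^+$ be the next clean position, or $D+1$ if there is none. The \emph{pattern} at $t$ is the possibly empty sequence $(\mu_j)_{t<j<t^+}$. The junction $t$ is a \emph{boundary} of a port occurrence if exactly one of the positions $t$ and $t^+$ has its leaf below that occurrence. The indices $0$ and $D+1$ always count as not below.

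For a port $r$, let $\Pi(r,t,\mu)$ be the set of vertices $x_t$ over all paths $P$ such that $t$ is a boundary of an occurrence of $r$ in $\cT_P$ and has pattern $\mu$.

\begin{lemma}\label{lem:pin}
$|\Pi(r,t,\mu)|\le2\prod_{t<j<t^+}(5k_j)^{2\mu_j}$.
\end{lemma}

\begin{proof}
Let $m=\sum_{t<j<t^+}\mu_j$. Classify the occurrences by which of $t,t^+$ is below, and by the number of leaves below in each position $j$ between them. There are at most $2\prod_j(\mu_j+1)\le2\cdot2^m$ classes.

Fix an occurrence in $\cT_{P'}$, where $P'=(x'_0,\dots,x'_D)$. Take any occurrence of the same class in some $\cT_P$, and graft its subtree into $\cT_{P'}$. The new derivation has $\mu_j$ leaves in each position $j$ between $t$ and $t^+$. Of the positions $t$ and $t^+$, the one that is below contains only the edge of $P$. The other contains only the edge of $P'$, unless it is $0$ or $D+1$.

By Claim~\ref{cl:sound}, the leaves contain a simple $x'_0$--$x'_D$ path. It crosses a position with a single leaf exactly once. Its part in the layers $V_t,\dots,V_{t^+-1}$ therefore joins $x_t$ to $x'_{t^+-1}$, or joins $x'_t$ to $x_{t^+-1}$. Append the part of $P'$ or of $P$, respectively, in these layers. This gives a walk between $x'_t$ and $x_t$ that uses only the positions $j$ between $t$ and $t^+$, each at most $\mu_j+1\le2\mu_j$ times.

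Such a walk has at most $2m$ steps, so there are at most $3^{2m}$ choices for its sequence of directions. Each sequence gives at most $\prod_jk_j^{2\mu_j}$ walks from $x'_t$. The lemma follows because $2^m3^{2m}\le5^{2m}$.
\end{proof}

\section{All-pairs shortest paths}\label{sec:apsp}

In this section we prove Theorem~\ref{thm:apsp}. We make no attempt to optimize constants.

\subsection{Construction}

\begin{oframed}
\begin{enumerate}
\item Set $\theta=10^{-4}$, $B=6\beta/\gamma$, $L=\lceil32B/\theta\rceil$ and $D=2L^2$.
\item Every layer has $N=2^h$ vertices, where $h$ is the largest integer with $(D+1)2^h\le n$.
\item Position $t$ has \emph{level} $\lceil\min\{t,D+1-t\}/L\rceil\in\{1,\dots,L\}$.
\item Let $\lambda_0=\lceil20h/(L2^L)\rceil$ and $\lambda_\ell=2^\ell\lambda_0$. For a position $t$ of level $\ell$, set $\kappa_t=\lambda_\ell$.
\item Position $t$ is a bipartite Ramanujan multigraph of degree $k_t=4\cdot2^{\kappa_t}$.
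\item The path $P$ is a random walk through the layers from a uniform vertex of $V_0$.
\end{enumerate}
\end{oframed}

We use the theorem of Marcus, Spielman and Srivastava~\cite{MSS}: for all $N$ and $k\ge3$ there is a $k$-regular bipartite multigraph with $N$ vertices per side whose non-trivial eigenvalues have absolute value at most $2\sqrt{k-1}$. Parallel edges affect only the distribution of $P$, and are merged in the input graph.

We have $L=O(\beta)$. Take the constant $c$ of Theorem~\ref{thm:apsp} small enough that $\epsilon D\le\beta$ and $L2^L\le\sqrt{\log n}$. By Claim~\ref{cl:dirty}, a success then has at most $B$ dirty leaves. For large $n$ we also have $\lambda_0\ge\sqrt{\log n}\ge5$.

Define the \emph{span} of an interval $[i,j]$ of layers as $\sigma(i,j)=\sum_{i<t\le j}\kappa_t$. Since $20h\le L\lambda_L\le40h$, each half of level $L$ has span at least $20h$, and
\begin{equation}\label{eq:total}
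\sigma(0,D)\le160h.
\end{equation}
Let $U_{ij}$ be the transition matrix of the walk from $V_i$ to $V_j$. It is doubly stochastic, and has norm at most $2^{-\sigma(i,j)/2}$ on vectors of sum zero. Hence every non-negative vector $f$ satisfies
\begin{equation}\label{eq:mix}
\|fU_{ij}\|_2^2\le\|f\|_1^2/N+2^{-\sigma(i,j)}\|f\|_2^2,
\end{equation}
and the same holds for $U_{ij}^{\mathsf T}$. We call $[i,j]$ \emph{long} if $\sigma(i,j)\ge2h$. In that case all entries of $U_{ij}$ are at most $2/N$.

\subsection{A quiet level}

Suppose that the schedule succeeds on $P$. The \emph{depth} of a junction $t$ is $\min\{t,D-t\}$, and its \emph{gain} is
\[ g_t=4\sum_{t<j<t^+}\mu_j\kappa_j .\]
Since $5k_j\le2^{2\kappa_j}$, Lemma~\ref{lem:pin} leaves at most $2\cdot2^{g_t}$ candidates for $x_t$ per port. We first find a level from which span accumulates much faster than gain.

\begin{lemma}\label{lem:quiet}
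There is a level $\ell<L$ with only clean positions such that, for $s=(\ell-1)L$ and every $s<i\le D$,
\begin{equation}\label{eq:quiet}
\sum_{t\text{ of depth at most }i}g_t\le\theta\,\sigma(s,i).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_j$ be the number of dirty leaves in level $j$. Then $\sum_{\ell=1}^{L-1}\sum_{j\le\ell+1}b_j2^{j-\ell}\le4B$. So some $\ell<L$ satisfies
\[ \sum_{j\le\ell+1}b_j\lambda_j\le(8B/L)\lambda_\ell ,\]
and we take the smallest such $\ell$. As $8B/L<1$, we have $b_\ell=0$.

No depth exceeds $D/2$, so it suffices to treat $i\le D/2$. Let $m\ge\ell$ be the level of position $i$. There are at most $B\le L$ dirty positions, so those counted in~\eqref{eq:quiet} have level at most $m+1$. If $m=\ell$, the sum is at most $(32B/L)\lambda_\ell\le\theta\sigma(s,i)$. If $m>\ell$, it is at most $4B\lambda_{m+1}=16B\lambda_{m-1}$, while $\sigma(s,i)\ge L\lambda_{m-1}$.
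\end{proof}

Write $\lambda=\lambda_\ell$. The positions $s+1,\dots,D-s$ form the \emph{core}. Every core position has $\kappa_t\ge\lambda$, the first and last are clean, and the core contains level $L$.

\subsection{The critical node}

Let $o$ be the deepest port occurrence in $\cT_P$ that has all clean core leaves below it. It is not a leaf. Let $z$ be its owner.

Let $a\le s$ be the largest junction that is not below $o$. Let $b\ge D-s$ be the smallest junction such that $b^+$ is not below $o$. Then $a$ and $b$ are boundaries of $o$, and all clean leaves in positions $a+1,\dots,b$ are below $o$.

The \emph{cut points} are $a$, $b$, and the junctions $t$ between them for which the leaves of $t$ and $t^+$ are below different children of $o$. A \emph{segment} is an interval $[i,j]$ between consecutive cut points, and it \emph{contains} the positions $i+1,\dots,j$. Both ends of a segment are boundaries of one child of $o$. By the choice of $o$, no segment contains the whole core.

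The \emph{type} of $P$ lists the dirty positions, their numbers of leaves, and the cut points. It determines $\ell$ and all patterns and gains. There are $2^{O(D)}$ types.

Now fix a node $z$ and a type that occurs. For each segment $[i,j]$, and also for $[i,j]=[a,b]$, define
\[ R_{ij}=\bigcup_{r\text{ a port of }z}\Pi(r,i,\mu)\times\Pi(r,j,\mu'), \]
where $\mu$ and $\mu'$ are the patterns at $i$ and $j$. These sets do not depend on $P$. By Lemma~\ref{lem:pin},
\begin{equation}\label{eq:size}
|R_{ij}|\le4M\,2^{g_i+g_j}.
\end{equation}
Let $\mathcal E$ be the event that $(x_i,x_j)\in R_{ij}$ for all these intervals. It holds whenever the schedule succeeds on $P$ with this node and this type.

\subsection{The capacity of a node}

We show that $\mathcal E$ has probability much smaller than $1/n$ when $T$ is small. For $a\le i<j\le b$, $R\subseteq V_a\times V_b$ and $Q\subseteq V_i\times V_j$, write
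\[ p(R,Q)=\Pr[(x_a,x_b)\in R\text{ and }(x_i,x_j)\in Q]. \]
We view $R$ and $Q$ both as bipartite graphs and as $0/1$ matrices.

\begin{lemma}\label{lem:spectral}
\begin{enumerate}
\item If $[i,j]$ is long and all vertices of $V_b$ have degree at most $\Delta$ in $R$, then
\[ p(R,Q)\le\frac2{N^2}\sqrt{|R|\,|Q|\,\bigl(\Delta/N+2^{-\sigma(a,i)}\bigr)}. \]
\item If $[j,b]$ is long and all vertices of $V_a$ have degree at most $\Delta$ in $R$, then
\[ p(R,Q)\le\frac2{N^2}\sqrt{|R|\,|Q|\,\bigl(|R|/N+\Delta2^{-\sigma(a,i)}\bigr)\bigl(1/N+2^{-\sigma(i,j)}\bigr)}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $p(R,Q)=\frac1N\sum_{u,x,y,v}R(u,v)\,Q(x,y)\,U_{ai}(u,x)\,U_{ij}(x,y)\,U_{jb}(y,v)$.

For (1), bound $U_{ij}$ by $2/N$. By Cauchy--Schwarz and $\|U_{jb}\|\le1$,
\[ p(R,Q)\le\frac2{N^2}\bigl\langle U_{ai}^{\mathsf T}RU_{jb}^{\mathsf T},Q\bigr\rangle\le\frac2{N^2}\|U_{ai}^{\mathsf T}R\|_F\sqrt{|Q|}. \]
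By~\eqref{eq:mix}, a column of $R$ with $m\le\Delta$ ones contributes at most $m(\Delta/N+2^{-\sigma(a,i)})$ to the squared Frobenius norm.

For (2), bound $U_{jb}$ by $2/N$, and let $f$ be the vector of degrees of $V_a$ in $R$. Then
\[ p(R,Q)\le\frac2{N^2}\sum_{(x,y)\in Q}(fU_{ai})(x)\,U_{ij}(x,y)\le\frac2{N^2}\sqrt{|Q|}\;\|fU_{ai}\|_2\;\max_x\|U_{ij}(x,\cdot)\|_2 .\]
Apply~\eqref{eq:mix} to both norms, using $\|f\|_1=|R|$ and $\|f\|_2^2\le\Delta|R|$.
\end{proof}

\begin{lemma}\label{lem:capacity}
$\Pr[\mathcal E]\le\dfrac7N\Bigl(\dfrac{4M}N\Bigr)^{3/2}2^{-\lambda/4000}$.
\end{lemma}

\begin{proof}
We use only~\eqref{eq:quiet} for the cut points, the bound~\eqref{eq:size}, and the facts that $[a,b]$ contains the core and no segment does. These properties, and our estimates on the walk, are preserved when the order of the layers is reversed.

Let $R=R_{ab}$ and $\Lambda=(4M/N)2^{\theta\lambda}\ge1$. Inequality~\eqref{eq:quiet} with $i=s+1$ gives $g_a+g_b\le\theta\lambda$. So $|R|\le\Lambda N$, and $|R_{ij}|\le\Lambda N2^{g_i+g_j}$ for every segment.

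For $\tau\ge0$, let $R^\tau$ consist of the pairs of $R$ whose vertex in $V_b$ has degree at least $N2^{-\tau}$. There are at most $\Lambda2^\tau$ such vertices, so all degrees of $V_a$ in $R^\tau$ are at most $\Lambda2^\tau$. Define the \emph{loss} of a segment as
\[ \phi(i,j)=g_i+g_j+\max\{0,\tau-\sigma(a,i)\}. \]
If $[j,b]$ is long, Lemma~\ref{lem:spectral}(2) gives
\begin{equation}\label{eq:heavy}
p(R^\tau,R_{ij})\le\frac{4\Lambda^{3/2}}N\,2^{(\phi(i,j)-\min\{h,\sigma(i,j)\})/2}.
\end{equation}

We next find a segment of small loss. Let $e$ be a cut point with $s<e\le D-s$, let $\Sigma=\sigma(s,e)$, and suppose $\tau<\Sigma$. Consider the segments $[i,j]$ with $s<j\le e$ and $\sigma(s,j)>\tau$. They are consecutive, and their spans add up to at least $\Sigma-\tau$. All but the first have $\sigma(a,i)>\tau$, so by~\eqref{eq:quiet} their losses add up to at most $2\theta\Sigma+\tau$. Each contains a core position. Hence one of them satisfies
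\begin{equation}\label{eq:avg}
\phi(i,j)\le\frac{2\theta\Sigma+\tau}{\Sigma-\tau}\,\sigma(i,j)\qquad\text{and}\qquad\sigma(i,j)\ge\lambda .
\end{equation}

\textbf{Case 1:} No long segment contains a core position. Let $e$ be the last cut point with $e\le D/2$. The segment starting at $e$ is not long, while $\sigma(s,D/2)\ge20h$. So $e>s$ and $\Sigma\ge18h$. Also, $[e,b]$ is long. Take $\tau=h$, so that $R^\tau=R$. The segment in~\eqref{eq:avg} has $\phi(i,j)\le\sigma(i,j)/4$. It is not long, so $\min\{h,\sigma(i,j)\}\ge\sigma(i,j)/2$. By~\eqref{eq:heavy},
\[ \Pr[\mathcal E]\le4\Lambda^{3/2}2^{-\lambda/8}/N .\]

\textbf{Case 2:} A long segment $[e,e']$ contains a core position. By reversing the layers we may assume $e\ge D-e'$. The segment does not contain the whole core, so $s<e<D-s$ and $\Sigma\ge\lambda$. Both of its ends have depth at most $e$, so $g_e+g_{e'}\le\theta\Sigma$. Take $\tau=\Sigma/1000$. Since $\sigma(a,e)\ge\tau$, Lemma~\ref{lem:spectral}(1) gives
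\[ p(R\setminus R^\tau,R_{ee'})\le\frac{3\Lambda}N\,2^{(\theta\Sigma-\tau)/2}\le\frac{3\Lambda}N\,2^{-4.5\,\theta\lambda}. \]
For $R^\tau$ we use the segment in~\eqref{eq:avg}, which has $\phi(i,j)\le\sigma(i,j)/800$. By~\eqref{eq:total}, $\min\{h,\sigma(i,j)\}\ge\sigma(i,j)/160$. The interval $[j,b]$ includes $[e,e']$ and is therefore long. By~\eqref{eq:heavy},
\[ p(R^\tau,R_{ij})\le4\Lambda^{3/2}2^{-\lambda/400}/N .\]
The sum of these two probabilities bounds $\Pr[\mathcal E]$.

In both cases $\Pr[\mathcal E]\le7\Lambda^{3/2}2^{-4.5\,\theta\lambda}/N=7(4M/N)^{3/2}2^{-3\theta\lambda}/N$, and $3\theta>1/4000$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:apsp}]
Fix a schedule that succeeds with probability at least $2/3$, and sum Lemma~\ref{lem:capacity} over all nodes and types. Since $n/N\le2(D+1)$ and $\lambda\ge\lambda_0$,
\[ \tfrac23\le2^{O(D)}\,(T+1)^{3/2}\,2^{-\lambda_0/4000}. \]
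Thus $\log(T+1)\ge\lambda_0/6000-O(D)$. We have $D=O((\log\log n)^2)$ and $\lambda_0\ge\sqrt{\log n}$, so $\log T=\Omega(\lambda_0)$ for large $n$. Finally, $\lambda_0\ge20h/(L2^L)\ge2^{-O(\beta)}\log n$.
\end{proof}

\section{A single distance}\label{sec:pair}

In this section we prove Theorem~\ref{thm:pair}.

\subsection{Construction}

Let $2\le D\le n^{1/4}$. The layers $V_0$ and $V_D$ are single vertices, and they form the given pair. Every other layer has $N=\lfloor n/D\rfloor$ vertices. Every position is a complete bipartite graph, and $P$ is uniform. Set $B=\frac2\gamma(\epsilon D+2\beta)$.

\subsection{Counting the joins}

\begin{lemma}\label{lem:joins}
Let $n$ be large. If a schedule with $1\le T\le n^{1/7}$ rounds succeeds with probability at least $2/3$, then
\[ D=O\bigl((B+1)\,T+D^3T^{3/2}/\sqrt n\bigr), \]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Call a layer $0<t<D$ \emph{sharp} if positions $t$ and $t+1$ are clean, that is, if $t$ is a junction with empty pattern. For a port $r$, let $\Pi(r)=\bigcup_{0<t<D}\Pi(r,t,\emptyset)$. By Lemma~\ref{lem:pin}, it has at most two vertices per layer. For a node $z$, let $F_z$ be the union of the cliques on $\Pi(r)$, over the ports $r$ of $z$ with $|\Pi(r)|\le8$. This graph has at most $28M$ edges. Let $F_z[P]$ be its subgraph induced by the vertices of $P$.

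\emph{Choosing the path.} Consider the following properties.
\begin{enumerate}
\item $P$ contains at most four vertices of each $\Pi(r)$.
\item No $F_z[P]$ has a matching of size three.
\item The graphs $F_z[P]$ have $O(nM^{3/2}/N^3)$ cycles of lengths $3$, $4$ and $5$ in total.
\end{enumerate}
We have $M=O(n^{8/7})$ and $N=\Omega(n^{3/4})$. Property (1) fails with probability at most $nM(2D/N)^5=o(1)$. Property (2) fails with probability at most $n(28M/N^2)^3=O(n^{-1/14})$. A graph with $m$ edges has at most $(2m)^{q/2}$ cycles of length $q$, and each lies on $P$ with probability at most $N^{-q}$. By Markov's inequality, (3) holds with probability at least $1/2$. So we can fix a path $P$ with all three properties on which the schedule succeeds. It has at least $D-1-2B$ sharp layers.

\emph{Ordinary occurrences.} A leaf is \emph{special} if its position is dirty, is next to a dirty position, or is $1$ or $D$. A port occurrence is special if it has a special leaf below it, and is \emph{ordinary} otherwise. There are at most $3B+2$ special leaves, and hence at most $(3B+2)(T+2)$ special occurrences. By (1), every port occurrence has at most four sharp boundaries.

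Consider an ordinary occurrence of a port $r$. Let $I$ be the set of positions below it, and split $I$ into maximal \emph{runs} $\{i+1,\dots,j\}$. The ends $i,j$ of a run are sharp boundaries, so there are at most four ends in all.

We claim that $|\Pi(r)|\le8$. Let $t$ be a sharp boundary of an occurrence of $r$ in any $\cT_{P'}$, and let $j\in\{t,t+1\}$. The leaf of position $j$ is below that occurrence if and only if $j\in I$. Otherwise, one of the two grafts between the occurrences would leave position $j$ without a leaf, contradicting Claim~\ref{cl:sound}. So $t$ is an end of a run of $I$, and the claim follows. Consequently, if $r$ is a port of $z$, then each run $\{i+1,\dots,j\}$ gives an edge $x_ix_j$ of $F_z[P]$.

\emph{Charging.} Charge a sharp layer $t$ to the deepest port occurrence $o$ that has the leaves of $t$ and $t+1$ below it, and let $z$ be the owner of $o$. Then $t$ is a boundary of a child of $o$. The ordinary children of $o$ have disjoint runs. They have at most four in total, since the first, third and fifth would violate (2).

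If $o$ is special, it is charged at most $8$ times for its ordinary children, and at most $4$ times for each special child. This accounts for $O((B+1)T)$ layers overall.

If $o$ is ordinary, then so are its children. The layer $t$ is interior to a run of $o$, and this run is divided into two to four runs of children. So $x_t$ lies on a cycle of length $3$, $4$ or $5$ in $F_z[P]$. By (3), this accounts for $O(nM^{3/2}/N^3)=O(D^3T^{3/2}/\sqrt n)$ layers.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
At least one round is necessary. Suppose that an algorithm runs on all $n$-vertex graphs in $T$ rounds, where
\[ 1\le T\le c'\min\bigl\{1/\epsilon,\ (n/(\beta+1)^4)^{1/7}\bigr\}. \]
By Lemma~\ref{lem:joins}, there is a constant $K\ge1$ such that every $2\le D\le n^{1/4}$ satisfies
\[ D\le K\epsilon DT+K(\beta+1)T+KD^3T^{3/2}/\sqrt n .\]
Take $D=\lceil4K(\beta+1)T\rceil$. Then $D^4T^3\le(5K)^4(c')^7n$. For small enough $c'$, we get $D\le n^{1/4}$, and each of the three terms is at most $D/4$. This is a contradiction. If $\epsilon=\beta=0$, then $B=0$, so $K$ does not depend on $\gamma$.
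\end{proof}

\textbf{Remark:} For $\epsilon=\beta=0$ the planted path has $O(T)$ edges. So a min-plus algorithm needs $\Omega(\min\{d,n^{1/7}\})$ rounds for exact $d$-hop distances from one source. In this range, such algorithms cannot avoid the linear dependence on $d$ in the source detection tool of~\cite{CDKL}.

\section{Matching algorithms}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We have $\hat w\le w\le2\hat w$, and we write $\hat d$ for distances under $\hat w$. Every value we compute is the length of a walk between the vertices that index it, so the schedules are sound.

The \emph{density} of a matrix is its number of finite entries divided by $n$, rounded up. By Theorem~8 of~\cite{CDKL}, a semiring product with factors of densities $\rho_1,\rho_2$ and a result of known density $\rho_3$ takes
\begin{equation}\label{eq:mm}
O\bigl((\rho_1\rho_2\rho_3)^{1/3}/n^{2/3}+1\bigr)
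\end{equation}
rounds. Its routing depends only on which entries are finite, and below this is always determined by the advice. Matrices of graphs have zero diagonals.

\subsection{Shortcuts}

Let $N_k(v)$ be the $k$ vertices nearest to $v$ under $\hat d$, with ties broken by identifier. Let $r_k(v)$ be the largest $\hat d$-distance from $v$ to $N_k(v)$, and note that $r_k(v)\le r_k(y)+\hat d(v,y)$. Let $A_k$ be a set of $O(n\log n/k)$ vertices that meets every $N_k(v)$.

For $k\le\lceil\sqrt n\rceil$, call a pair $(y,y')$ \emph{allowed} if $y'\in N_k(y)$. Restrict the weight matrix to allowed pairs, and square it $\lceil\log n\rceil$ times, restricting again each time. By~\eqref{eq:mm}, this takes $O(\log n)$ rounds. We regard the result as an undirected graph $H_k$ with at most $nk$ edges.

\begin{lemma}\label{lem:walk}
Let $Q$ be a path from $y_0$ with edge weights at most $W$, and let $\xi>0$. There is a vertex $y$ on $Q$ such that
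\begin{enumerate}
\item $H_k$ has a $y_0$--$y$ walk with at most $w(Q)/\xi+1$ edges and weight at most $w(Q[y_0,y])$;
\item either $y$ is the end of $Q$, or $H_k$ has an edge of weight at most $2(\xi+W)$ from $y$ to $A_k$.
\end{enumerate}
If the walk may use $G\cup H_k$ and twice as many edges, then $2(\xi+W)$ can be replaced by $2\xi$.
\end{lemma}

\begin{proof}
Call a path \emph{kept} if $(y,y')$ is allowed whenever $y$ precedes $y'$ on it. The ends of a kept path are joined in $H_k$ by an edge that is no heavier than the path. A path $Q'$ from $v$ with $w(Q')<r_k(v)$ is kept, because $\hat d(y,y')<r_k(v)-\hat d(v,y)\le r_k(y)$. A $\hat d$-shortest path from $v$ to a vertex of $N_k(v)$ is also kept. Indeed, $y'\in N_k(v)$, and any vertex that $y$ ranks before $y'$ is ranked before $y'$ by $v$ too. So $v$ has an edge of weight at most $2r_k(v)$ to $A_k$, possibly a loop.

Now start at $y=y_0$. Stop if $y$ is the end of $Q$ or $r_k(y)\le\xi+W$. Otherwise jump to the first vertex at least $\xi$ further along $Q$, or to the end if there is none. The skipped subpath is kept. For the variant, use the threshold $r_k(y)\le\xi$, jump to the last vertex at most $\xi$ further, and then take the next edge of $Q$ if there is one.
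\end{proof}

\subsection{Multi-source shortest paths}

We run the hopset construction of~\cite{CDKL}, which follows Elkin and Neiman~\cite{EN}, with these shortcuts.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
Let $k=\lceil\sqrt n\rceil$, $\eta=\epsilon/(8\lceil\log n\rceil)$ and $q=\lceil4/\eta\rceil+7$. Let $A$ consist of $A_k$ and the sources. Start with $G_0=G\cup H_k$. Obtain $G_{j+1}$ from $G_j$ by joining all pairs in $A$ with their $(2q+2)$-hop distances in $G_j$. Output the $q$-hop distances from $A$ in $G_{\lceil\log n\rceil}$. This uses $\tO(1/\epsilon)$ products with densities at most $|A|$, $n$ and $|A|$, and each takes $\tO(1)$ rounds.

We show by induction that the ends of every path $Q$ in $G$ with at most $2^j$ edges have $q$-hop distance at most $(1+8\eta j)w(Q)$ in $G_j$. This is clear for $j=0$. For $j+1$, apply the variant of Lemma~\ref{lem:walk} with $\xi=\eta w(Q)$ from one end, reaching $y$. Then apply it to the rest of $Q$ from the other end, reaching $y'$. If $y=y'$, we are done. Otherwise $y$ and $y'$ have edges of weight at most $2\xi$ to some $p,p'\in A$. Applying the induction hypothesis to the two halves of $Q[y,y']$, the edge $pp'$ of $G_{j+1}$ weighs at most $(1+8\eta j)w(Q[y,y'])+4\xi$. The route through $y,p,p',y'$ has at most $q$ edges and weight at most $(1+8\eta j)w(Q)+8\xi$.
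\end{proof}

\subsection{All-pairs shortest paths}

We use the hierarchy of~\cite{DHZ,CZ}, with thresholds that grow by squaring.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
For $\beta<5$, exact repeated squaring is fast enough. Otherwise let $L=\min\{\lfloor\beta/5\rfloor,\lceil\log\log n\rceil\}$ and $\eta=\epsilon/(10L)$. For $0\le i<L$, let $k_i=\lceil n^{2^{i-L}}\rceil$, $S_{i+1}=A_{k_i}$ and $F_i=H_{k_0}\cup\dots\cup H_{k_i}$. Let $S_0=V$, and let $F_{-1}$ be empty. We compute matrices $\Delta_i$ indexed by $S_i\times V$.

\begin{oframed}
\begin{enumerate}
\item Let $\Delta_L$ hold $(1+\eta)$-approximate distances from $S_L$, computed by part (1).
\item For $i=L-1,\dots,0$, initialize $\Delta_i[u,u]=0$, and $\Delta_i[u,p]=\Delta_{i+1}[p,u]$ for the other $p\in S_{i+1}$. Then multiply $\Delta_i$ by the matrix of $F_i$, repeating $\lceil1/\eta\rceil+3$ times.
\item Output $\Delta_0$.
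\end{enumerate}
\end{oframed}

\emph{Complexity.} The products for $\Delta_i$ have densities at most $|S_i|$, $\tO(k_i)$ and $|S_i|$. For $i\ge1$ we have $|S_i|=\tO(n/k_{i-1})$ and $k_i\le k_{i-1}^2$, so each takes $\tO(1)$ rounds. For $i=0$, each takes $\tO(k_0^{1/3})=\tO(n^{2^{-\beta/5}})$ rounds.

\emph{Correctness.} Fix a shortest path $Q$ with heaviest weight $W$. Let $\xi=\eta w(Q)$ and $\zeta=2(\xi+W)$. Say that $u$ is \emph{$i$-attached} to $x\in Q$ at cost $c_u$ if $u=x$ and $c_u=0$, or if $ux$ is an edge of weight $c_u$ in $F_{i-1}$. We claim that if $u\in S_i$ and $v$ are $i$-attached to $x$ and $y$, then
\[ \Delta_i[u,v]\le(1+\eta)\bigl(c_u+d(x,y)+c_v+2\zeta(L-i)\bigr). \]
This holds for $i=L$. For $i<L$, apply Lemma~\ref{lem:walk} with $k_i$ to $Q[y,x]$, reaching $y'$. If $y'=x$, the multiplications find the walk $u,x,\dots,y,v$ in $F_i$. Otherwise some $p\in S_{i+1}$ is $(i+1)$-attached to $y'$ at cost at most $\zeta$. By induction, the initial value of $\Delta_i[u,p]$ is at most $(1+\eta)(\zeta+d(y',x)+c_u+2\zeta(L-i-1))$. The walk $p,y',\dots,y,v$ in $F_i$ adds at most $\zeta+d(y',y)+c_v$, which proves the claim.

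For $i=0$ and the ends of $Q$, the estimate is at most $(1+\eta)(w(Q)+4L(\xi+W))\le(1+\epsilon)w(Q)+5LW$.
\end{proof}

\subsection{Exact single-source shortest paths}

As in~\cite{SS,CDKL}, we shortcut small balls and then run Bellman--Ford. We place the shortcuts inside small clusters of a cover, as in Cohen's hopsets~\cite{Coh}, so that they come from small dense products. By Awerbuch and Peleg~\cite{AP}, there is $\alpha=O(\log n)$ such that, for every $R>0$, some family of clusters has the following properties under $\hat d$: every ball of radius $R$ lies in a cluster, every cluster has diameter at most $\alpha R$, and every vertex is in $O(\log n)$ clusters.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(3)]
Let $k=\lceil n^{6/7}\rceil$. Take a cover for each power of two $R$ between $1/(4\alpha)$ and the diameter. In every cluster with at most $k$ vertices, its own nodes compute all distances of the induced subgraph by repeated squaring, and these become shortcuts. One dense product costs $O(k^{4/3})$ messages per participating node~\cite{CKK}. All clusters together therefore take $\tO(k^{4/3}/n)=\tO(n^{1/7})$ rounds.

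Let $y$ lie on a shortest path $Q$, and choose $R$ between $r_k(y)/(4\alpha)$ and $r_k(y)/(2\alpha)$. A cluster containing the $R$-ball of $y$ lies inside $N_k(y)$, so it was processed. Hence one shortcut and one edge advance along $Q$ by at least $r_k(y)/(4\alpha)$, or reach its end, without adding weight. Repeat this step from the start of $Q$.

Consider the vertices $y$ at which a step starts and $\xi\le r_k(y)<2\xi$. They are at least $\xi/(4\alpha)$ apart on $Q$, and two whose sets $N_k(y)$ intersect are within distance $8\xi$. So each vertex lies in $O(\alpha)$ of these sets, and there are $O(\alpha n/k)$ such steps. Summing over $O(\log n)$ values of $\xi$, we see that $\tO(n/k)=\tO(n^{1/7})$ rounds of Bellman--Ford suffice.
\end{proof}

\section{Discussion}

For min-plus algorithms, the density threshold of the output-sensitive product of~\cite{CDKL} dictates the shape of the tradeoff between time and additive error. No choice of landmarks, intermediate sums or local computation improves on $n^{2^{-\Theta(\beta)}}$ in the range of Theorem~\ref{thm:apsp}.

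Two quantitative gaps remain. The constants multiplying $\beta$ in Theorems~\ref{thm:apsp} and~\ref{thm:upper} are far apart. Also, we match Theorem~\ref{thm:pair} only when $\beta$ is at most polylogarithmic.

The main limitation is that the schedule does not react to the true weights. An algorithm that could compare them would find our planted path at once. Extending Theorem~\ref{thm:apsp} to such algorithms would need a distribution in which many paths remain plausible after those comparisons.

\end{document}
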